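# Request Synchronization Under Delayed Channel State: Tight Worst-Case Throughput Bounds for Service DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function in a service DAG can run only after all inputs of the same request reach the same node. Li et al. proved that this synchronization costs no throughput when the wireless state is seen before transmission. We show that the conclusion fails when the state is learned one slot later, and we determine the worst-case loss. Our model has i.i.d. broadcast erasure links, free control signaling that is independent of the payloads, and functions that require decoded inputs.

Suppose that a transmitter offloads a function with $k\ge2$ inputs to any of $n$ servers, and that one uniformly random server hears each slot. The throughput is $1/k$ if the state is current or if inputs of different requests may be matched. With delayed state and synchronization, for fixed $k$ and large $n$, it falls to $\Theta(n^{-(1-1/k)})$ without coding across requests. With arbitrary coding and adaptive placement, it is $(1+o(1))/((k-1)\ln n)$.

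A logarithmic loss is the worst possible. In every network whose links have reception probability at least $p$, and for all service DAGs, hop-by-hop XOR coding supports every fraction below $1/(2+\ln(1/p))$ of the region that routing attains when scheduled transmitters know their current state. Finally, for single-hop offloading over an arbitrarily correlated channel and fixed $k$, we prove that choosing servers after transmission can exceed the classical outer bound for fixed destinations by a factor of at most $(1+o(1))\,k\ln^{(k)}(1/p)$ as $p\to0$. Here $\ln^{(k)}$ is the $k$-times iterated logarithm, and the factor is attained.

## 1 Introduction

Wireless edge services combine data from several sensors or processing branches. Their dependencies form a directed acyclic graph, called a *service DAG*. At each merge point, several packets that belong to one request must be brought to one computation node. A basic question is how much throughput this requirement costs.

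Li, Zhang, Llorca, Fu, Cheng, and Chen [1] answer the question for a controller that observes the current link states. Their capacity region is a linear program (LP) over *valid mappings*, each of which fixes the placement and routes of one request. Synchronization does not shrink this region, and a mapping can be chosen when the request is admitted. Both conclusions survive stale queue information.

We study the case in which the *channel* information is stale. A node transmits first and learns from acknowledgments who heard the packet. This is the standard setting of opportunistic routing [4] and of wireless computing with service chains [5]. Those methods compensate for the missing state by assigning each packet to a node that happened to receive it.

That remedy conflicts with synchronization, because different packets of one request reach different nodes. A policy may respond by replicating packets, coding across requests, and postponing placement. The last option makes converses difficult. The known bounds for broadcast channels with feedback [6], [7] fix the destination of each message in advance. Here the destination may depend on every channel outcome.

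We give two converse arguments that allow this dependence, together with matching policies. Our contributions are the following.

- We prove that synchronization can reduce throughput by an unbounded factor, even for one function with two inputs and even with nonlinear coding. For $k\ge2$ inputs and $n$ servers, one of which hears each slot uniformly at random, we find the capacity asymptotically, including its leading constant. Coding across requests gives a polynomial gain on this instance (Theorem 1).

- We add a coding layer to the DCNC-DAG policy of [1]. For arbitrary networks, service DAGs, and correlations between links, it loses a factor of at most $2+\ln(1/p)$, up to arbitrarily small slack, against the LP for scheduled transmitters with current state. Here $p$ bounds the link reception probabilities from below. No policy has a better worst-case leading term (Theorem 2 and Corollary 1).

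- For single-hop offloading over any channel, we bound the execution rates of all policies, including those that place a request after its packets are heard. With $k$ packets per request, the largest factor by which the bound of [6], [7] can be exceeded is $(1+o(1))\,k\ln^{(k)}(1/p)$. Each additional packet to be synchronized therefore applies one more logarithm to this gain (Theorem 3).

## 2 Related Work

*Control with current channel state.* UMW [2] and UCNC [3] choose routes from virtual queue prices. DCNC-DAG [1] extends this approach to service DAGs and controls the backlog at merge points. We use DCNC-DAG as a subroutine. Our lower bounds on the loss concern a different information pattern and do not contradict [1].

*Control with delayed channel state.* DIVBAR [4] and DWCNC [5] select the next holder of a packet after transmission. They treat information units separately, so no two units have to meet at a node.

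*Broadcast channels with feedback.* Wang [6] and Gatzianas, Georgiadis, and Tassiulas [7] prove the permutation outer bound for prescribed messages and show that it is tight for symmetric erasure channels. Priority encoding transmission [10] has an inequality of the same form. Maddah-Ali and Tse [8] introduce the phased retransmission scheme on which our code is based. Kannan and Viswanath [9] use feedback coding as a link layer with logarithmic loss, for independent links with a common erasure probability. Our Lemma 3 adapts these ideas to unequal and correlated links. The main new arguments of this paper are the converses.

*Flexible demands.* Pliable index coding and content-type coding [11], [12], [13] let the transmitter choose which messages a receiver decodes. They do not address the number of packets that must meet at a freely chosen receiver.

**Table 1. Closely related results.**

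| Work | Channel state | Receiver chosen | Packets must meet | Coding across requests |
|---|---|---|---|---|
| DCNC-DAG [1] | current | before sending | yes | no |
| DIVBAR, DWCNC [4], [5] | delayed | after sending | no | no |
| Feedback broadcast [6]–[9] | delayed | before sending | at a fixed receiver | yes |
| **This paper** | **delayed** | **at any time** | **yes** | **yes** |

We know of no earlier converse for the last row of Table 1. Our proofs use three established tools: a mutual information bound on the bias of a data-dependent choice, in the spirit of [14]; Doob's maximal inequalities [15]; and the monotonicity of maximizers of supermodular functions [16].

## 3 System Model

This section defines the network, the traffic, the policies, and the LP used as a benchmark.

### 3.1 Distributed Computing Network Model

Node $u$ has computation capacity $\mu_u$ per slot. A packet consists of $B$ bits. There are finitely many transmitters, each owned by a node. A node may own several, which models larger link capacities.

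An active transmitter $b$ sends one packet in slot $t$. The packet is heard by a random *reception set* $R_b(t)$ of nodes. A *neighbor* of $b$ is a node that hears it with positive probability. Interference is described by a family $\mathcal A$ of sets of transmitters that may be active together.

**Assumption 1 (Delayed channel state).** The vectors $(R_b(t))_b$ are i.i.d. over time with a known law, which may have any correlation within a slot. They are revealed to all nodes at the end of the slot. Each transmitter is heard by each of its neighbors with probability at least $p>0$.

### 3.2 Service DAG and Traffic Model

Service DAGs are as in [1]. Each function has a computation workload and a set of qualified nodes. Each dependency carries an integer number of packets per request. A commodity $\ell$ is a service DAG with fixed source and destination nodes, and there are finitely many commodities.

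**Assumption 2 (Arrivals and payloads).** The arrival vectors are bounded, i.i.d. over time, and independent of the channels, with mean $\boldsymbol\Lambda=(\lambda_\ell)$. The raw input packets are uniformly distributed and independent of each other, of the arrivals, and of the channels.

A policy *supports* $\boldsymbol\Lambda$ if, almost surely, it completes the requests of each commodity $\ell$ at long-run rate $\lambda_\ell$.

### 3.3 Policy Space

The *control history* in slot $t$ consists of the arrivals so far, the reception sets of earlier slots, and the controller's independent random bits.

**Definition 1 (Admissible policy).** All decisions are functions of the control history. A transmitted packet may be any function of the control history and the data held by the sender. Each service function is executed once, at a qualified node whose data, together with the control history, determine its inputs.

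Thus control signaling is free but carries no payload, and functions cannot operate on coded inputs. We distinguish two subclasses of policies.

- A *forwarding* policy sends only packets that depend on a single request. It may copy packets and code within a request.
- A *committed* policy fixes the placement of each request before sending anything that depends on it. Every policy that selects valid mappings at admission is committed.

### 3.4 The LP Region

A valid mapping $m$ assigns functions to qualified nodes and dependencies to paths. Let $\mathtt M_{m,uv}$ and $\mathtt M_{m,u}$ be its link and node loads per request, and let $\mathcal M_\ell$ be the set of mappings of commodity $\ell$.

For a set $\mathcal C$ of link service vectors, let $\Gamma(\mathcal C)$ be the set of $\boldsymbol\Lambda$ for which there are $z_m\ge0$ and $\bar{\mathbf c}\in\mathcal C$ with

$$
\sum_{m\in\mathcal M_\ell}z_m=\lambda_\ell,\qquad
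\sum_m z_m\mathtt M_{m,uv}\le\bar c_{uv},\qquad
\sum_m z_m\mathtt M_{m,u}\le\mu_u .
$$

We use the following result.

**Proposition 1 ([1, Theorem 1 and Corollary 2]).** Consider a network of directed links with fixed capacities, a family of feasible link activations, and i.i.d. ON/OFF states observed before each slot. Let $\mathcal C$ be its set of feasible average link service vectors. Under bounded i.i.d. arrivals independent of the states, DCNC-DAG with exact minimum-cost mappings supports every vector in the interior of $\Gamma(\mathcal C)$ without knowing the arrival rates.

A *selector* for transmitter $b$ maps each reception set to one of its members or to a null symbol $\bot$. Write $O_b$ for its value. A *configuration* is a set in $\mathcal A$ together with a selector for each of its transmitters. Its service rate on $(u,v)$ is $\sum_b\Pr\{O_b=v\}$, summed over its transmitters owned by $u$.

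Let $\overline{\mathcal C}$ be the convex hull of these finitely many service vectors, and define

$$
\Gamma_{\rm LP}=\Gamma(\overline{\mathcal C}).
$$

This is the valid mapping region when every scheduled transmitter learns its reception set before choosing its packet. If each node owns one transmitter and all may be active together, it is exactly the region of [1] for unit-capacity links with at most one active outgoing link per node. Corollary 2 treats primary interference.

## 4 Capacity of a Single Merge

This section shows that synchronization alone can remove almost all of $\Gamma_{\rm LP}$.

### 4.1 Offloading System

**Definition 2 (Offloading system).** Each request consists of one function with $k$ one-packet inputs. The inputs arise at a node that owns one transmitter, with reception sets $R_t\subseteq[n]$. The function may run at any of the $n$ servers in $[n]$. Servers do not communicate with each other. Computation and output delivery are fast enough to impose no constraint.

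For $S\subseteq[n]$, let $f(S)=\Pr\{R_t\cap S\ne\emptyset\}$. The largest rate in $\Gamma_{\rm LP}$ is $f([n])/k$.

On the *single-listener channel*, $R_t$ is a uniformly random singleton, so this rate is $1/k$. Delayed state by itself does not reduce it. Suppose that a server could match inputs by type, regardless of their requests. If every packet is sent once, each server receives all $k$ types at the same long-run rate, and every arrival rate below $1/k$ is supported.

### 4.2 Capacity With Synchronization

Let $\lambda_{\rm fwd}$ and $\lambda_{\rm cod}$ be the suprema of the rates supported by forwarding policies and by all admissible policies, respectively.

**Theorem 1 (Cost of synchronization).** Fix $k\ge2$. Under Assumptions 1 and 2, the offloading system on the single-listener channel satisfies, as $n\to\infty$,

$$
\lambda_{\rm fwd}=\Theta\!\left(n^{-(1-1/k)}\right),
\qquad
\lambda_{\rm cod}=\frac{1+o(1)}{(k-1)\ln n}.
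$$

If instead the servers hear each packet independently with probability $1/n$, the same upper bounds hold, and the lower bounds hold after multiplication by $1-1/e$.

The optimal scheme lets the first input choose the server and pays about $\ln n$ slots for each remaining input.

For the converse, we condition on the final placement. The destinations are then fixed, but the channel becomes biased. The total bias, measured by relative entropy, is at most $\ln(n+1)$ per request. We apply the permutation argument of [6], [7] to a random order of the servers. The next lemma shows that one unit of relative entropy is then worth asymptotically at most one slot.

**Lemma 1 (Maximal inequality).** For every $\epsilon>0$ there is an integer $J$ with the following property. If $n\ge J$ and $\rho_1,\dots,\rho_n$ are bounded, nonnegative, exchangeable random variables with mean one, then

$$
\mathbb E\max_{J\le j\le n}\frac{\rho_1+\dots+\rho_j}{j}
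\le(1+\epsilon)\bigl(1+\mathbb E[\rho_1\ln\rho_1]\bigr).
$$

Fixed destinations require about $k\ln n$ slots per request. Adaptive placement can therefore save only about $\ln n$ of them. Appendix A proves the lemma and the theorem.

## 5 Dynamic Coded Control for Service DAGs

This section gives a policy whose loss is logarithmic on every network.

### 5.1 Coding Layer

Let $h=\lfloor1/p\rfloor$ and define

$$
\beta(p)=\sum_{i=1}^{h-1}\frac1i+\frac1{hp}.
$$

The sum is at most $1+\ln h-1/h$, and the last term is less than $1+1/h$. Hence $1\le\beta(p)\le2+\ln(1/p)$.

**Lemma 2 (Emulation of a selector).** Under Assumption 1, fix a transmitter, a selector $O$ with $c_v=\Pr\{O=v\}$, and $\eta\in(0,1)$. There is an XOR code that uses $F$ slots and delivers $\lfloor(1-\eta)Fc_v/\beta(p)\rfloor$ prescribed packets to every neighbor $v$, with probability tending to one as $F\to\infty$. The control history determines whether the code has succeeded.

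### 5.2 Frame-Based Policy

We run DCNC-DAG on an auxiliary network with reliable links. In each auxiliary slot, one configuration is chosen. Its links carry the numbers of packets given by Lemma 2, and node $u$ performs $F\mu_u$ units of computation. Let $F'=\lceil F/(1-2\eta)\rceil$.

**Algorithm 1 (Coded DCNC-DAG).** For rounds $j=1,2,\dots$:

1. Wait until slot $jF'$ has ended and round $j-1$ is complete.
2. Give the requests that arrived in slots $(j-1)F'+1,\dots,jF'$ to DCNC-DAG as the arrivals of auxiliary slot $j$. It selects their valid mappings, a configuration, and the packets and jobs to serve.
3. Run the code of Lemma 2 for $F$ slots at every transmitter of the configuration. Perform the selected computation during these slots.
4. Repeat the transmissions of step 3 until all the codes succeed.

**Theorem 2 (Achievable region).** Consider any network and any service DAGs satisfying Assumptions 1 and 2. For every $\epsilon\in(0,1)$, there are $\eta$ and $F$, independent of the arrival rates, for which Algorithm 1 supports every vector in

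$$
(1-\epsilon)\,\Gamma\bigl(\overline{\mathcal C}/\beta(p)\bigr)\ \supseteq\ \frac{1-\epsilon}{2+\ln(1/p)}\,\Gamma_{\rm LP}.
$$

The policy is committed and decodes at every hop. The logarithmic factor applies only to communication. The theorem concerns throughput alone: $F$ may be very large, and exact mapping is NP-hard, as in [1].

Let $\alpha(p)$ be the supremum of the numbers $\alpha$ such that, in every system satisfying Assumptions 1 and 2 with parameter $p$, every vector in $\alpha\Gamma_{\rm LP}$ is supportable.

**Corollary 1 (Worst-case loss).** As $p\to0$,

$$
\alpha(p)=\frac{1+o(1)}{\ln(1/p)}.
$$

*Proof.* Theorem 2 gives the lower bound. For each fixed $k\ge2$, Theorem 1 with $n=\lfloor1/p\rfloor$ gives $\limsup_{p\to0}\alpha(p)\ln(1/p)\le k/(k-1)$. Let $k$ grow. ∎

Under primary interference, the controller of [1] also uses the current state to decide which nodes transmit. For independent links, this costs only a further constant factor, provided that a receiver can monitor several links.

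**Corollary 2 (Primary interference).** Let $\Gamma_{\rm pri}$ be the region of [1] for unit-capacity links under primary interference, where the links are independently ON with probabilities at least $p$. Suppose that, before the state is known, each node chooses either to broadcast or to listen to a set of incoming links. A listener receives a packet when exactly one of these links is ON. Under Assumption 2, every vector in $(1-\epsilon)\Gamma_{\rm pri}/(128\,\beta(p/2))$ is then supportable with delayed state, for each $\epsilon\in(0,1)$.

Appendix B proves Lemma 2, Theorem 2, and Corollary 2.

## 6 Limits of Adaptive Placement

With current state, valid mappings chosen at admission are optimal [1]. This section bounds what later placement can gain with delayed state, for offloading over an arbitrary channel.

Let $Z_v(T)$ be the set of requests executed at server $v$ by time $T$. The *execution rate* of server $v$ is $r_v=\liminf_T\mathbb E|Z_v(T)|/T$. For an order $\pi$ of the servers, write $S_j=\{\pi(1),\dots,\pi(j)\}$, and define

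$$
\|\mathbf r\|=\max_\pi\sum_{j=1}^n\frac{r_{\pi(j)}}{f(S_j)}.
$$

The permutation bound [6], [7] states that $k\|\mathbf r\|\le1$ when destinations are prescribed. It also holds for all committed policies (Appendix A.1).

Let $G_k(p)$ be the supremum of $k\|\mathbf r\|$ over all admissible policies and all offloading systems with $k$ inputs that satisfy Assumptions 1 and 2 with parameter $p$. The number of servers and the correlations are arbitrary.

**Theorem 3 (Iterated logarithm law).** For each fixed $k\ge1$, as $p\to0$,

$$
G_k(p)=(1+o(1))\;k\,\underbrace{\ln\ln\cdots\ln}_{k\text{ times}}(1/p).
$$

The lower bound is attained by forwarding policies on channels with nested reception sets.

For $k=1$ nothing has to be synchronized, and receiver diversity gains the factor $\ln(1/p)$. Requiring a second packet at the same server reduces the gain to $2\ln\ln(1/p)$, whatever code is used.

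Nested reception sets are the erasure counterpart of the degraded channels in [5]. On such channels, plain retransmission to a committed server attains every $\mathbf r$ with $k\|\mathbf r\|<1$. Thus $G_k(p)$ is asymptotically the exact worst-case loss from commitment on this class. This tightness concerns the vector of execution rates, or equivalently throughput weighted by server. We do not claim it for the unweighted arrival rate.

The converse tracks the requests about which an observer already has a given amount of information. One more packet can raise this amount by at most one. Progress beyond the next threshold is therefore confined to a set of requests that is known before the slot and is small. Revealing that set to an observer who hears $K$ times as often costs $\ln K$ and leaves a $1/K$ fraction of the previous bound. Optimizing $K$ takes one logarithm, and the step can be repeated $k-1$ times. Appendix C gives the proof.

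## 7 Conclusion

Synchronization is free with current channel state, but it can reduce throughput by an unbounded factor when the state is one slot old. The worst-case loss relative to the valid mapping LP is $(1+o(1))\ln(1/p)$. Valid mappings with hop-by-hop coding attain this bound for every service DAG, whereas forwarding can lose a polynomial factor. In single-hop offloading, postponed placement exceeds the permutation bound by at most an iterated logarithm for fixed $k$. It remains open whether the logarithmic guarantee can be achieved with short frames, and whether Theorem 3 has a counterpart when servers relay for each other.

## Appendix A: Capacity of a Single Merge

### A.1 Notation and Information Accounting

Fix a policy for an offloading system and a horizon $T$. Let $\Omega$ consist of all arrivals and all random bits of the controller. Then $R_t$ is independent of $(\Omega,R^{t-1})$, where $R^{t-1}=(R_1,\dots,R_{t-1})$.

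Let $W_q$ be the $k$ input packets of request $q$, and let $W_D=(W_q)_{q\in D}$. Let $X_t$ be the packet sent in slot $t$, taken to be constant if the transmitter is idle. Write $Z_v=Z_v(T)$ and $Z=(Z_1,\dots,Z_n)$.

Once $(\Omega,R^{t-1})$ is fixed, $X_1,\dots,X_t$ are fixed functions of the payloads. We write $\mathsf H$ and $\mathsf I$ for entropy and mutual information *over the payloads only*, in units of $B$ bits, with all control variables held fixed. These quantities are random variables, and $\mathbb E$ averages them over the control variables. In particular, $\mathsf H(W_D)=k|D|$ and $\mathsf H(X_t)\le1$.

The next lemma is the argument of [6], [7], applied to a single realization.

**Lemma 3.** Fix a realization of the control variables, an order $\pi$, and disjoint request sets $P_v\supseteq Z_v$. Let $E_j=\bigcup_{i\le j}P_{\pi(i)}$. Let $Y_j^t$ be the packets heard by at least one server of $S_j$ up to slot $t$. Define

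$$
g_{j,t}=\mathsf I\bigl(X_t;W_{P_{\pi(j)}}\mid Y_j^{t-1},W_{E_{j-1}}\bigr).
$$

Then

$$
\sum_{j=1}^n g_{j,t}\le1,
\qquad
\sum_{t=1}^T\mathbb I\{R_t\cap S_j\ne\emptyset\}\,g_{j,t}\ge k|Z_{\pi(j)}|.
\tag{1}
$$

*Proof.* Let $e_j=\mathsf H(X_t\mid Y_j^{t-1},W_{E_j})$ and $e_0=\mathsf H(X_t)$. Since $Y_{j-1}^{t-1}$ is part of $Y_j^{t-1}$, we have $g_{j,t}\le e_{j-1}-e_j$. Summing gives the first inequality.

By the chain rule, the second sum equals $\mathsf I(Y_j^T;W_{P_{\pi(j)}}\mid W_{E_{j-1}})$. The observation $Y_j^T$ determines $W_{Z_{\pi(j)}}$, which is independent of $W_{E_{j-1}}$. This gives the second inequality. ∎

For a committed policy, let $P_v$ be the set of requests placed at $v$ by time $T$. Requests not yet placed when $X_t$ is sent are independent of $X_1,\dots,X_t$ and the other payloads, so they do not affect $g_{j,t}$. Hence $g_{j,t}$ is independent of $R_t$. Taking expectations in (1), dividing by $f(S_j)$, and summing over $j$ gives $k\|\mathbf r\|\le1$.

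### A.2 Proof of Lemma 1

Let $\Delta=\mathbb E[\rho_1\ln\rho_1]$. Choose $\eta\in(0,1/2)$ with $(1+\eta)/(1-\eta)\le1+\epsilon$. Define $K$ and $J$ by

$$
\ln K-1=\frac2\eta\ln\frac1\eta,\qquad J=\lceil4K/\eta^2\rceil .
$$

Write $\rho_i=\chi_i+\psi_i$, where $\psi_i=\rho_i\mathbb I\{\rho_i>K\}$. Let $\bar\chi_j$ and $\bar\psi_j$ be the averages of the first $j$ terms. By exchangeability, both are martingales as $j$ decreases from $n$ to $1$.

*Small values.* Exchangeability gives

$$
\mathbb E(\bar\chi_J-\bar\chi_n)^2
=\Bigl(\frac1J-\frac1n\Bigr)\bigl(\mathbb E\chi_1^2-\mathbb E\chi_1\chi_2\bigr)\le\frac KJ .
$$

Doob's $L^2$ inequality now yields

$$
\mathbb E\max_{J\le j\le n}\bar\chi_j\le1+2\sqrt{K/J}\le1+\eta .
\tag{2}
$$

*Large values.* The function $x\ln x-x+1$ is nonnegative, and its mean at $x=\rho_1$ is $\Delta$. Therefore

$$
\mathbb E[\psi_1\ln\psi_1-\psi_1]\le\Delta,
\qquad
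\mathbb E\psi_1\le\frac{\Delta}{\ln K-1}.
\tag{3}
$$

Let $\psi^*=\max_{1\le j\le n}\bar\psi_j$. Doob's maximal inequality gives $y\Pr\{\psi^*>y\}\le\mathbb E[\psi_1\mathbb I\{\psi^*>y\}]$. Dividing by $y$ and integrating over $y>\eta$, we obtain

$$
\mathbb E\psi^*\le\eta+\mathbb E\bigl[\psi_1\ln^+(\psi^*/\eta)\bigr].
$$

When $\psi_1>0$ we have $\psi^*\ge\psi_1>\eta$. Applying $\ln y\le y-1$ at $y=\eta\psi^*/\psi_1$ gives

$$
\psi_1\ln(\psi^*/\eta)\le\psi_1\ln\psi_1-\psi_1+2\psi_1\ln(1/\eta)+\eta\psi^* .
$$

By (3) and the choice of $K$, it follows that $(1-\eta)\mathbb E\psi^*\le\eta+(1+\eta)\Delta$. Together with (2), this bounds the expected maximum by $\frac{1+\eta}{1-\eta}(1+\Delta)$. ∎

### A.3 Upper Bound on $\lambda_{\rm cod}$

Consider either channel of Theorem 1 and a policy that supports $\lambda$. Let $\nu_T=\mathbb E\sum_v|Z_v|$. By Fatou's lemma, $\nu_T/T\to\lambda$. Define

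$$
\rho_{v,t}=n\Pr\{v\in R_t\mid\Omega,R^{t-1},Z\},
\qquad
\Delta_t=\frac1n\sum_v\mathbb E[\rho_{v,t}\ln\rho_{v,t}].
$$

Each $\rho_{v,t}$ has mean one.

*Total bias.* Let $I$ denote ordinary mutual information between control variables, in nats. We claim that

$$
\Delta_t\le I(R_t;Z\mid\Omega,R^{t-1}).
$$

The right side is the expected relative entropy of the law of $R_t$ given $(\Omega,R^{t-1},Z)$ with respect to its unconditional law. On the single-listener channel it equals $\Delta_t$.

With independent links, the unconditional law is a product. The relative entropy is then at least the sum of the relative entropies of the marginals. By the inequality $x\ln(x/y)\ge x-y$, the term for server $v$ is at least

$$
\frac{\rho_{v,t}\ln\rho_{v,t}}n+\frac{1-\rho_{v,t}}n .
$$

The second fraction has mean zero, which proves the claim.

Given $\Omega$, the variable $Z$ assigns each request that arrived by time $T$ to a server or to none. The chain rule therefore gives

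$$
\sum_{t=1}^T\Delta_t\le I(R^T;Z\mid\Omega)\le\lambda T\ln(n+1).
\tag{4}
$$

*Random order.* Choose $\pi$ uniformly, independently of everything else. Apply Lemma 3 with $P_v=Z_v$, and let

$$
\bar\rho_{j,t}=\frac1j\sum_{i\le j}\rho_{\pi(i),t}.
$$

The quantity $g_{j,t}$ is a function of $(\Omega,R^{t-1},Z,\pi)$. Given these variables, a union bound shows that $R_t$ meets $S_j$ with probability at most $(j/n)\bar\rho_{j,t}$. Also, $\mathbb E|Z_{\pi(j)}|=\nu_T/n$. Taking expectations in (1) gives

$$
\frac{k\nu_T}{j}\le\sum_{t=1}^T\mathbb E[\bar\rho_{j,t}\,g_{j,t}].
$$

Fix $\epsilon>0$, take $J$ from Lemma 1, and sum over $J\le j\le n$. The variables $\rho_{\pi(1),t},\dots,\rho_{\pi(n),t}$ are exchangeable, and $\sum_jg_{j,t}\le1$. Lemma 1 and (4) give

$$
k\nu_T\ln\frac nJ
\le\sum_{t=1}^T\mathbb E\max_{J\le j\le n}\bar\rho_{j,t}
\le(1+\epsilon)\bigl(T+\lambda T\ln(n+1)\bigr).
$$

Letting $T\to\infty$, we obtain

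$$
\lambda\Bigl(\frac{k\ln(n/J)}{1+\epsilon}-\ln(n+1)\Bigr)\le1 .
$$

Since $J$ depends only on $\epsilon$, and $\epsilon$ is arbitrary, $\lambda_{\rm cod}\le(1+o(1))/((k-1)\ln n)$.

### A.4 Remaining Bounds in Theorem 1

We use a standard fact about a single queue. If batches of $M$ requests are served in order, with i.i.d. durations of mean $M\tau$, then every rate below $1/\tau$ is supported.

*Lower bound on $\lambda_{\rm cod}$.* On the single-listener channel, send the first input of each of $M$ requests once. Place each request at the server that heard it. With probability tending to one, every server receives at most $(1+\eta)M/n$ requests.

Deliver the other $k-1$ inputs by Lemma 2 with $c_v=1/n$, and restart the batch if either step fails. Letting $M\to\infty$ and then $\eta\to0$ gives

$$
\lambda_{\rm cod}\ge\frac1{1+(k-1)\beta(1/n)}.
$$

*Upper bound on $\lambda_{\rm fwd}$.* Under a forwarding policy, a server can determine $W_q$ only if it has heard at least $k$ packets of request $q$. The request served in a slot is chosen before the state is drawn. Hence the reception sets of the successive packets of $q$ are an initial segment of an i.i.d. sequence.

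Let $s=\lfloor n^{1-1/k}\rfloor$. On either channel, the probability that some server hears at least $k$ of the first $s$ packets of $q$ is at most

$$
n\binom sk n^{-k}\le\frac1{k!}\le\frac12 .
$$

At most $T/(s+1)$ requests receive more than $s$ slots. Thus $\nu_T\le\lambda T/2+T/(s+1)$, and a supported rate satisfies $\lambda\le2n^{-(1-1/k)}$.

*Lower bound on $\lambda_{\rm fwd}$.* Let $d=\lceil n^{1-1/k}\rceil$, and take $n$ large enough that $d\le n/2$. On the single-listener channel, repeat each input until $d$ distinct servers have heard it. This takes at most $2kd$ slots in expectation and produces $k$ independent uniform $d$-subsets of $[n]$.

Let $N$ be the size of their intersection. Then $\mathbb EN=n(d/n)^k\ge1$ and $\mathbb E[N(N-1)]\le(\mathbb EN)^2$. Consequently,

$$
\Pr\{N>0\}\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac12 .
$$

Repeating until success gives $\lambda_{\rm fwd}\ge1/(4kd)$.

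*Independent links.* Repeat a packet until it is heard, and designate a uniformly random member of its reception set as the listener. This simulates one slot of the single-listener channel in at most $1/(1-1/e)$ slots on average. The proof of Theorem 1 is complete. ∎

## Appendix B: Coded Control

### B.1 Proof of Lemma 2

Let $M=(1-\eta)F/\beta(p)$. Let $\mathcal X$ be the support of $O$, which may contain $\bot$. For $y\in\mathcal X^i$, write $c(y)=\prod_jc_{y_j}$. A packet with *tag* $y$ must be delivered to every node that appears in $y$.

Initially the packets for $v$ have tag $(v)$. We add $\lfloor Mc_\bot\rfloor$ zero packets with tag $(\bot)$. We maintain the following invariant, in which error terms hold in probability as $M\to\infty$:

> At the start of phase $i$, there are $Mc(y)/i+o(M)$ packets with each tag $y\in\mathcal X^i$. Delivering them according to their tags completes the original task.

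*Phase $i<h$.* Send each packet once and observe the value of $O$ in its slot. Insert this value into the packet's tag at a uniformly random position $j\in\{1,\dots,i+1\}$. If the resulting sequence is $y$, put the packet in bin $(y,j)$.

By the law of large numbers, every bin $(y,j)$ receives

$$
\frac{Mc(y)}{i(i+1)}+o(M)
$$

packets. For each $y$, pad its $i+1$ bins to equal size with zero packets. Form groups $(Q_1,\dots,Q_{i+1})$, with $Q_j$ taken from bin $(y,j)$. Replace each group by the $i$ packets

$$
Q_1\oplus Q_2,\ \dots,\ Q_1\oplus Q_{i+1},
$$

all with tag $y$. There are now $Mc(y)/(i+1)+o(M)$ packets with this tag.

If $y_j\ne\bot$, node $y_j$ knows $Q_j$, because it heard this packet or the packet is padding. The $i$ new packets therefore let it recover the whole group. The old tag of every packet in the group, other than padding, is a subsequence of $y$. The invariant is preserved.

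*Phase $h$.* There are $M/h+o(M)$ packets left. The number of unused slots is

$$
F-M\sum_{i<h}\frac1i-o(M)=\frac M{hp}+\eta F-o(M).
$$

In these slots, send independent, uniformly random binary combinations of the remaining packets. Every neighbor hears at least $M/h+\eta pF-o(M)$ combinations.

A uniformly random binary matrix with $d$ more rows than columns has full column rank with probability at least $1-2^{-d}$. Hence all neighbors decode all remaining packets with probability tending to one. Declare failure if the earlier phases exceed $F$ slots or some rank is deficient. Both events are determined by the control history. ∎

### B.2 Proof of Theorem 2

Take $\eta=\epsilon/5$, and discard commodities with zero arrival rate. Write $\Gamma_\beta=\Gamma(\overline{\mathcal C}/\beta(p))$.

To express the auxiliary network in the model of Proposition 1, give each configuration its own copy of each link it serves. The capacity of the copy of $(u,v)$ is

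$$
\sum_b\Bigl\lfloor\frac{(1-\eta)F\Pr\{O_b=v\}}{\beta(p)}\Bigr\rfloor,
$$

summed over the transmitters of that configuration owned by $u$. Copies may be active together exactly when they belong to one configuration. All links are always ON.

Parallel links can be avoided by subdividing each copy with a dummy node. The dummy node is simulated at $v$ and has an interference-free link of ample capacity to $v$.

For large $F$, the LP region of this network contains $(1-2\eta)F\,\Gamma_\beta$. Since $(1-2\eta)^2>1-\epsilon$, we also have $(1-\epsilon)F'<(1-2\eta)F$ for large $F$.

Let $\boldsymbol\Lambda\in(1-\epsilon)\Gamma_\beta$. The auxiliary arrivals are bounded and i.i.d. Their mean $F'\boldsymbol\Lambda$ lies in the interior of the auxiliary LP region, because that region is downward closed and contains a strictly larger multiple of this positive vector. By Proposition 1, the first $j$ rounds complete $jF'\lambda_\ell-o(j)$ requests of each commodity $\ell$, almost surely.

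In DCNC-DAG, packets produced during a slot become eligible only in the next slot. Hence all packets to be sent in a round are available at its start, as Lemma 2 requires. Unused capacity is filled with zero packets.

For large $F$, every attempt at step 3 succeeds with conditional probability at least $1-\eta$. The round durations are therefore dominated by i.i.d. variables of mean $F/(1-\eta)<F'$. One round is released every $F'$ slots, so the strong law implies that round $j$ ends at time $jF'+o(j)$ almost surely. Thus $\boldsymbol\Lambda$ is supported.

The stated inclusion follows from $1\le\beta(p)\le2+\ln(1/p)$. ∎

### B.3 Proof of Corollary 2

Let $p_e$ be the ON probability of link $e$. Every average service vector $\mathbf x$ of the model of [1] satisfies $x_e\le p_e$, and the sum of $x_e$ over the links incident to any node is at most one.

Make each node a sender or a listener by an independent fair coin. Independently mark each link $e$ with probability $x_e/(8p_e)$. Keep a marked link if both of the following hold:

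- it leads from a sender to a listener;
- the other marked links that share an endpoint with it have total ON probability at most $1/2$.

The total in the second condition has expectation at most $1/4$. By Markov's inequality, $e$ is kept with probability at least $x_e/(64p_e)$. Given the kept links, each kept link $e$ is the only kept ON link at both of its endpoints with probability at least $p_e/2$.

Let each listener monitor its kept links. Regard every possible set of kept links as a member of $\mathcal A$ with its own transmitters. The resulting network satisfies Assumption 1 with parameter $p/2$, and its region $\overline{\mathcal C}$ contains a vector that dominates $\mathbf x/128$. Theorem 2 applies. ∎

## Appendix C: Limits of Adaptive Placement

We keep the notation of Appendix A.1. All request sets are subsets of the requests that arrive by time $T$.

### C.1 Partially Known Requests

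For a function $Y$ of the payloads and $\theta\ge0$, define

$$
\Phi_\theta(Y)=\max_D\bigl[\mathsf I(W_D;Y)-\theta|D|\bigr].
$$

Then $\Phi_\theta(Y)\ge0$ and $\Phi_0(Y)=\mathsf H(Y)$.

The function $D\mapsto\mathsf I(W_D;Y)=k|D|-\mathsf H(W_D\mid Y)$ is supermodular. Hence the union of two maximizers is a maximizer. Let $D_\theta(Y)$ be the largest one.

**Lemma 4.** The following statements hold.

1. If $Y$ is a function of $Y'$, then $D_\theta(Y)\subseteq D_\theta(Y')$.
2. For $\delta>0$, we have $\delta|D_{\theta+\delta}(Y)|\le\Phi_\theta(Y)$.
3. If $\mathsf H(X)\le1$, then $\Phi_{\theta+1}(Y,X)-\Phi_{\theta+1}(Y)\le\mathsf I(W_{D_\theta(Y)};X\mid Y)$.

*Proof.* Write $\gamma_\theta(E)=\mathsf I(W_E;Y)-\theta|E|$ and $D=D_\theta(Y)$.

For statement 1, let $D'=D_\theta(Y')$. The objective for $Y'$ is $\gamma'(E)=\gamma_\theta(E)+\mathsf I(W_E;Y'\mid Y)$, and the last term is nondecreasing in $E$. Thus

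$$
\gamma'(D\cup D')-\gamma'(D')\ge\gamma_\theta(D\cup D')-\gamma_\theta(D')\ge\gamma_\theta(D)-\gamma_\theta(D\cap D')\ge0 .
$$

Since $D'$ is the largest maximizer of $\gamma'$, it contains $D$.

For statement 2, let $E=D_{\theta+\delta}(Y)$. Then $\Phi_\theta(Y)\ge\gamma_\theta(E)=\Phi_{\theta+\delta}(Y)+\delta|E|\ge\delta|E|$.

For statement 3, we bound $\gamma_{\theta+1}(E)+\mathsf I(W_E;X\mid Y)$ for every $E$. If $E\subseteq D$, it is at most $\Phi_{\theta+1}(Y)+\mathsf I(W_D;X\mid Y)$.

If $E\not\subseteq D$, supermodularity and the optimality of $D$ give $\gamma_\theta(E)\le\gamma_\theta(E\cap D)$. Since $|E|\ge|E\cap D|+1$,

$$
\gamma_{\theta+1}(E)\le\gamma_{\theta+1}(E\cap D)-1\le\Phi_{\theta+1}(Y)-1 .
$$

Adding $\mathsf I(W_E;X\mid Y)\le1$ gives at most $\Phi_{\theta+1}(Y)$. ∎

### C.2 A Recursion Over Observers

Fix an order $\pi$, and let $f_j=f(S_j)$ and $f_0=0$. If $j$ is the first index with $\pi(j)\in R_t$, draw $U_t$ uniformly from $(f_{j-1},f_j]$. If $R_t$ is empty, draw it uniformly from $(f_n,1]$.

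Then $U_t$ is uniform on $(0,1]$ and independent of $(\Omega,R^{t-1},U^{t-1})$. Moreover, $R_t$ meets $S_j$ exactly when $U_t\le f_j$.

For $x\in(0,1]$, the *observer at level $x$* hears the slots with $U_t\le x$. Let $\mathbf Y_x^t$ be the packets it has heard up to slot $t$. Every quantity $\zeta$ determined by $(\Omega,R^{t-1},U^{t-1})$ satisfies

$$
\mathbb E[\zeta\,\mathbb I\{U_t\le x\}]=x\,\mathbb E\zeta .
\tag{5}
$$

Define

$$
a(x)=\frac1T\sum_{t=1}^T\mathbb E\,\mathsf H(X_t\mid\mathbf Y_x^{t-1}),
\qquad
u_\theta(x)=\frac{\mathbb E\,\Phi_\theta(\mathbf Y_x^T)}{xT},
$$

and set $a(x)=0$ for $x>1$. Then $0\le a\le1$. By (5) and the chain rule, for $x\le1$,

$$
a(x)=\frac{\mathbb E\,\mathsf H(\mathbf Y_x^T)}{xT}=u_0(x).
\tag{6}
$$

**Lemma 5 (Recursion).** For $\theta\ge0$, $\delta>0$, $K\ge1$, and $x\in(0,1]$,

$$
u_{\theta+\delta+1}(x)\le a(x)-a(Kx)+\frac{k}{\delta K}\,u_\theta(x).
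$$

*Proof.* Let $D^t=D_{\theta+\delta}(\mathbf Y_x^t)$. The set $D^{t-1}$ is determined before slot $t$. Apply statement 3 of Lemma 4 in each slot with $U_t\le x$, and use (5). This gives

$$
u_{\theta+\delta+1}(x)
\le\frac1T\sum_t\mathbb E\,\mathsf I(W_{D^{t-1}};X_t\mid\mathbf Y_x^{t-1})
=a(x)-\frac\Sigma T,
$$

where

$$
\Sigma=\sum_t\mathbb E\,\mathsf H(X_t\mid\mathbf Y_x^{t-1},W_{D^{t-1}}).
$$

If $Kx>1$, the claim follows from $\Sigma\ge0$. Otherwise let $y=Kx$. Then

$$
\begin{aligned}
\Sigma
&\ge\sum_t\mathbb E\,\mathsf H(X_t\mid\mathbf Y_y^{t-1},W_{D^{t-1}})\\
&=\frac1y\,\mathbb E\sum_t\mathbb I\{U_t\le y\}\,\mathsf H(X_t\mid\mathbf Y_y^{t-1},W_{D^{t-1}})\\
&\ge\frac1y\,\mathbb E\,\mathsf H(\mathbf Y_y^T\mid W_{D^T})\\
&\ge\frac1y\Bigl(\mathbb E\,\mathsf H(\mathbf Y_y^T)-k\,\mathbb E|D^T|\Bigr)\\
&\ge Ta(y)-\frac{kT}{\delta K}\,u_\theta(x).
\end{aligned}
$$

The first line adds conditioning, and the second uses (5). The third holds for each realization, by the chain rule and the inclusion $D^{t-1}\subseteq D^T$ from statement 1 of Lemma 4. The fourth uses $\mathsf H(W_{D^T})=k|D^T|$. The last uses (6) and statement 2 of Lemma 4. ∎

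### C.3 Upper Bound in Theorem 3

Let

$$
V_\theta=\int_p^1u_\theta(x)\,\frac{dx}x .
$$

By (6), $V_0\le\ln(1/p)$. Since $a$ vanishes above $1$,

$$
\int_p^1\bigl(a(x)-a(Kx)\bigr)\frac{dx}x=\int_p^{Kp}a(x)\frac{dx}x\le\ln K .
$$

Integrate Lemma 5 and choose $K=\max\{1,kV_\theta/\delta\}$. This gives

$$
V_{\theta+\delta+1}\le1+\ln^+(kV_\theta/\delta).
$$

Fix $0<\delta<1/k$ and apply this inequality $k-1$ times. For $\theta^*=(k-1)(1+\delta)<k$, we obtain

$$
V_{\theta^*}\le\ln^{(k)}(1/p)+O_{k,\delta}(1)\qquad(p\to0).
\tag{7}
$$

The bound is uniform over the system, the policy, $T$, and $\pi$.

The observer at level $x$ hears every packet heard by a server $\pi(j)$ with $f_j\le x$. It can therefore determine the inputs of all requests executed at those servers. Using this set of requests in the definition of $\Phi_{\theta^*}$ gives

$$
(k-\theta^*)\sum_{j:\,f_j\le x}\mathbb E|Z_{\pi(j)}|\le xT\,u_{\theta^*}(x).
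$$

Divide by $x^2$ and integrate over $[p,1]$. Since every $f_j\ge p$,

$$
(k-\theta^*)\sum_j\Bigl(\frac1{f_j}-1\Bigr)\mathbb E|Z_{\pi(j)}|\le TV_{\theta^*}.
$$

The $T$ transmitted packets determine the inputs of all executed requests, so $k\sum_v|Z_v|\le T$. Hence

$$
\frac kT\sum_j\frac{\mathbb E|Z_{\pi(j)}|}{f_j}\le1+\frac{kV_{\theta^*}}{1-(k-1)\delta}.
$$

Apply (7), let $T\to\infty$, and maximize over $\pi$. Since $\delta$ can be arbitrarily small, $G_k(p)\le(1+o(1))\,k\ln^{(k)}(1/p)$.

### C.4 Lower Bound in Theorem 3

Fix $L\ge2$. Give the servers thresholds $p=f_1<\dots<f_n=1$ with $f_{v+1}\le(1+1/L)f_v$. Let $R_t=\{v:U_t\le f_v\}$, where the $U_t$ are i.i.d. uniform on $(0,1]$. These reception sets are nested, and $\|\mathbf r\|=\sum_vr_v/f_v$.

Define

$$
K_1=1/p,\qquad K_{i+1}=(1+\ln K_i)/L .
$$

For small $p$, we have $K_1,\dots,K_k\ge1$ and $\ln K_k=\ln^{(k)}(1/p)+O_{k,L}(1)$.

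Serve the requests one at a time. For each request, start with $x_0=p$ and do the following for $i=1,\dots,k$:

1. Set $y_i=\min\{1,K_ix_{i-1}\}$.
2. Repeat input $i$ until a slot with $U_t\le y_i$ occurs.
3. Set $\xi_i=U_t/y_i$ and $x_i=x_{i-1}\max\{1,K_i\xi_i\}$.

The controller need not observe $U_t$ itself. It can draw $U_t$ from its conditional law given $R_t$, as in Appendix C.2.

The $\xi_i$ are independent and uniform on $(0,1]$. In the last slot used for input $i$, we have $U_t\le x_i\le x_k$. Hence every server with $f_v\ge\min\{1,x_k\}$ holds all $k$ inputs. Execute the request at the server with the smallest such threshold. This threshold is at most $(1+1/L)x_k$.

For $K\ge1$ and a uniform $\xi$,

$$
\mathbb E\frac1{\max\{1,K\xi\}}=\frac{1+\ln K}{K}.
$$

By induction on $i$, it follows that

$$
\mathbb E\frac1{K_ix_{i-1}}=L^{i-1},
\qquad
\mathbb E\frac1{x_k}=L^{k-1}(1+\ln K_k).
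$$

The first input takes one slot. Input $i\ge2$ takes $\mathbb E[1/y_i]\le1+L^{i-1}$ slots on average. The mean service time is therefore at most

$$
\tau=k-1+\sum_{i=1}^kL^{i-1}.
$$

Every $\lambda<1/\tau$ is supported, and $r_v$ equals $\lambda$ times the probability that a request is executed at $v$. Letting $\lambda$ increase to $1/\tau$ gives

$$
G_k(p)\ge\frac{L^{k-1}}{(1+1/L)\,\tau}\;k\,(1+\ln K_k).
$$

The fraction tends to one as $L\to\infty$. Letting $p\to0$ and then $L\to\infty$ completes the proof of Theorem 3. ∎
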